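# How Many Layers Does a Regular Language Need? An Exact Answer for LTL[P] and Undecidability for C-RASP

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Cotterell (2025) identify the languages of fixed-precision soft-attention transformers with those of the logic LTL[P], or equivalently of partially ordered automata. We ask how many layers a given language needs. We study causal transformers without positional encodings, allowing a start symbol, any number of heads, and arbitrary position-wise maps. Attention is either *rounded*, with sums that ignore token order, or *exact* up to one final rounding, as in the logic C-RASP.

For every LTL[P] language, the minimum depth is the same in both models and can be read off the automaton. It is attained with precision logarithmic in the number of states. We then show that no effective description extends to all regular languages. With exact attention and any fixed $k\ge4$, it is undecidable, in fact $\Sigma^0_2$-complete, whether the language of a given finite automaton can be recognized with $k$ layers. This holds even when $k+1$ layers at one fixed precision are known to suffice. When $k$ layers do suffice, the precision they require has no computable bound in the number of states.

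## 1 Introduction

Formal language theory now gives exact descriptions of several idealized transformers. Li and Cotterell (2025) characterize fixed-precision transformers with soft attention, strict masking and no positional encodings by LTL[P] and by partially ordered deterministic finite automata (PODFAs). If the sums inside attention are computed exactly, the corresponding logic is the larger C-RASP (Yang and Chiang, 2024; Yang et al., 2025). In both cases one can decide whether a given regular language is recognizable. For C-RASP this is a recent result of Yang et al. (2026b).

These tests allow any number of layers, whereas a trained model has a fixed number. The construction of Li and Cotterell spends two attention layers on each nested temporal operator and comes with no matching lower bound. Yang et al. (2025) prove that depth matters by determining it for a family of alternating-block languages. This leaves open how to find the depth of an arbitrary language from its automaton.

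In this paper, we determine how far the characterization can be refined in this direction. We use the architecture in Assumption 1, which allows a start symbol, several heads and arbitrary position-wise maps. Rounded sums are taken in an order that does not depend on token positions.

For LTL[P], the refinement is complete. A PODFA language is recognizable with $k$ layers exactly when its automaton avoids a pattern that we call a ladder of length $k-1$ (Theorem 4). Logarithmic precision attains the optimum, and neither further precision nor exact attention saves a layer.

Beyond LTL[P], an effective refinement is impossible. For every $k\ge4$, membership of a regular language in the $k$-th level of the C-RASP depth hierarchy is undecidable, although membership in the union of the levels is decidable. Saving one layer can also cost an uncomputable amount of precision (Theorem 7 and Corollary 8). The input to these problems is a finite automaton, so they are not settled by the known undecidability results for C-RASP programs (Yang et al., 2026a).

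| | Rounded attention | Exact attention |
|---|---|---|
| LTL[P] languages | **Depth given by ladders, at logarithmic precision** | **Same depth, at the same precision** |
| Other regular languages | Not recognizable | Recognizability is decidable; **depth $\le k$ is $\Sigma^0_2$-complete for $k\ge4$** |

*Table 1: Overview. New results are in bold.*

## 2 Background

This section fixes notation and introduces the counter model used in the proofs.

### 2.1 Automata

A DFA has an alphabet $\Sigma$, a state set $Q$ and an initial state $q_I$. We assume that every state is reachable, and write $q\cdot w$ for the state reached from $q$ on $w$. We write $q\approx q'$ if the same strings are accepted from $q$ and $q'$. This relation is preserved by reading a letter.

A DFA is **partially ordered** if no run returns to a state it has left. A run then changes state fewer than $|Q|$ times. In particular, $q\cdot a^{|Q|}=q\cdot a^{|Q|+1}$.

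### 2.2 LTL[P] and C-RASP

Formulas of **C-RASP** are built from letter tests, Boolean connectives and comparisons

$$c_0+c_1\,\#\psi_1+\dots+c_r\,\#\psi_r\ge0,\qquad c_i\in\mathbb Z .$$

At position $n$, the term $\#\psi$ is the number of positions $m<n$ satisfying $\psi$. We write $a$ for the test that the current letter is $a$. The **depth** of a formula is the nesting depth of $\#$. A string of length $N$ is evaluated at position $N+1$, where every letter test is false. The fragment **LTL[P]** uses only the comparisons $\mathbf P\psi:=(\#\psi-1\ge0)$.

### 2.3 Cascades

A **cascade** of depth $k$ is a finite set of **counters** $f:\Sigma^*\to\mathbb Z$, each with a level in $\{1,\dots,k\}$. Let $\sigma_j(w)$ list the truth values of $f(w)\ge0$ for the counters of level at most $j$. A counter of level $j$ is specified by $f(\varepsilon)$ and a rule

$$f(wa)=f(w)+\Delta_f\big(a,\sigma_{j-1}(w)\big).$$

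Acceptance is a function of $\sigma_k(w)$. The **magnitude** of the cascade is the largest absolute value of an initial value or an increment. In a **$t$-threshold cascade**, increments lie in $\{0,1\}$ and initial values lie in $\{-1,\dots,-t\}$.

Cascades of depth $k$ define the same languages as C-RASP formulas of depth at most $k$. In one direction, the left side of each comparison of depth $j$ is a counter of level $j$. In the other, each increment is an integer combination of indicators of formulas of lower depth.

## 3 Transformers

We now define the two transformer models and relate their layers to the levels of a cascade.

### 3.1 The Architecture

A **format** is a finite set $\mathbb F\subset\mathbb Q$ containing $0$, with a monotone rounding map $\mathrm{rd}:\mathbb R\to\mathbb F$ that fixes $\mathbb F$ and has rational breakpoints. The format $\mathbb F_p$ consists of the multiples of $2^{-p}$ in $[-2^p,2^p]$. It rounds down and clips to this interval.

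**Assumption 1.** Our transformers satisfy the following conditions.

1. **Fixed precision.** All activations lie in one format.
2. **Masking.** There are no positional encodings, and position $n$ attends to positions $m<n$.
3. **Recognition.** The input is $\mathrm{BOS}\,w\,\mathrm{EOS}$, with BOS at position $0$. The decision is read at EOS.
4. **Layers.** A layer has any finite number of heads. The embedding, the query, key and value maps, the map combining a position's vector with its head outputs, and the output map are arbitrary position-wise functions.

Without loss of generality, each head has scalar values $v_m$. Its unnormalized weights are $\omega_{n,m}=\mathrm{rd}(\exp(\mathrm{rd}(\mathbf q_n\cdot\mathbf k_m)))$. We consider two ways of computing its output at position $n$.

- **Rounded attention** computes $Z=\bigoplus_{m<n}\omega_{n,m}$ and returns $\bigoplus_{m<n}\mathrm{rd}(\mathrm{rd}(\omega_{n,m}/Z)\,v_m)$. Here $\bigoplus$ adds its terms in increasing order of value, rounding after each addition.
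- **Exact attention** returns $\mathrm{rd}\big(\sum_{m<n}\omega_{n,m}v_m\big/\sum_{m<n}\omega_{n,m}\big)$.

A zero denominator gives output $0$. Rounded attention makes each sum a function of the multiset of its terms, as in the proofs of Li and Cotterell (2025). Exact attention follows Yang et al. (2025).

### 3.2 From Transformers to Cascades

**Proposition 2.** For every $k$-layer transformer with either kind of attention, there is a cascade of depth $k$ such that the final vector at each position $n\ge1$ is determined by its symbol and $\sigma_k(w_{<n})$. For exact attention over $\mathbb F_p$, the magnitude is at most $2^{4p+1}$.

*Proof.* See Appendix A. ∎

### 3.3 From Cascades to Transformers

**Proposition 3.** Given a cascade of depth $k$, a $k$-layer transformer over $\mathbb F_p$ can compute $\sigma_k(w_{<n})$ at every position $n\ge1$ in each of these cases:

1. attention is exact and the magnitude is at most $2^p$;
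2. attention is of either kind, the cascade is a $t$-threshold cascade, and $2^p\ge t(t+1)$.

*Proof.* See Appendix A. ∎

For exact attention, this depth-preserving correspondence is due to Yang et al. (2025). We include proofs because we need the numerical bounds.

## 4 The Depth of LTL[P] Languages

In this section, we characterize the PODFA languages recognizable with $k$ layers.

**Definition.** A **ladder of length $h\ge0$** in a DFA consists of states $q_0,\dots,q_h$, alphabets $\Sigma=A_0\supseteq A_1\supseteq\dots\supseteq A_h$, and strings $x_j\in A_{j-1}^*$ for $1\le j\le h$, such that:

1. $q_{j-1}\cdot x_j=q_j$. We call this run the $j$-th **rung**.
2. Every letter of $A_j$ has a self-loop at some state of the $j$-th rung, endpoints included.
3. There are $a,b\in A_h$ with $q_h\cdot ab\not\approx q_h\cdot ba$.

Dropping the first rung gives a shorter ladder. In a PODFA, every rung changes state. Otherwise all of $A_j$ would loop at $q_j$, and condition 3 would fail. Hence $h<|Q|$.

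**Theorem 4.** Let $\mathcal A$ be a PODFA recognizing $\mathbb L$, let $k\ge1$, and let $p=\lceil\log_2(|Q|^2+|Q|)\rceil$. Under Assumption 1, the following are equivalent:

1. $\mathcal A$ has no ladder of length $k-1$.
2. A $k$-layer transformer over $\mathbb F_p$ with rounded attention recognizes $\mathbb L$.
3. A $k$-layer transformer over $\mathbb F_p$ with exact attention recognizes $\mathbb L$.
4. A $k$-layer transformer over some format, with either kind of attention, recognizes $\mathbb L$.
5. A C-RASP formula of depth at most $k$ defines $\mathbb L$.

*Proof.* See Appendix B. ∎

The minimum depth is therefore $h+2$ if the longest ladder has length $h$. One layer suffices if there is no ladder.

The lower bound pumps the self-loops of rung $j$ until the counters of level $j$ stop changing sign. After $k-1$ rungs, the model cannot tell $ab$ from $ba$. The upper bound shows that this is the only obstruction.

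Logarithmic precision is necessary in general. With rounded attention, one layer distinguishes counts only up to $|\mathbb F|$ (Appendix A). It thus needs $|\mathbb F|\ge t$ for the language $a^ta^*$, which has $t+1$ states.

> **Example.** The language LDP-2 of Li and Cotterell is $(\Sigma\setminus\{a_1,b_0\})^*a_1(\Sigma\setminus\{a_2,b_1\})^*a_2(\Sigma\setminus\{b_2\})^*$, where the named letters are distinct. Its automaton has states $s_0,s_1,s_2$ and a sink. Every letter loops at $s_0$ or $s_1$, and $s_1\cdot a_2b_1\not\approx s_1\cdot b_1a_2$. This is a ladder of length 1. A longer ladder would end at $s_2$ or the sink, where all letters commute. The depth is therefore 3. Of their other LTL[P] benchmarks, FIRST, PT-2 and LDP-1 have depth 2, and LT-1 has depth 1.

**Theorem 5.** The minimum depth of a given PODFA's language can be computed in time $2^{O(|\Sigma|)}\,\mathrm{poly}(|Q|)$. When the alphabet is part of the input, deciding whether $k$ layers suffice is in P for $k\le2$ and is coNP-complete for every fixed $k\ge3$.

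*Proof.* See Appendix B.3. ∎

## 5 Transformer Language Models

The same criterion applies to next-symbol prediction. A **PODFA language model** assigns a next-symbol distribution to each state. A transformer simulates it if every position $n\ge0$ outputs the distribution of the state $q_I\cdot w_1\cdots w_n$. Write $q\approx_+q'$ if $q\cdot z$ and $q'\cdot z$ carry the same distribution for every nonempty $z$.

**Corollary 6.** Assertions 1–4 of Theorem 4 remain equivalent for the simulation of a PODFA language model, with $\approx_+$ in place of $\approx$.

*Proof.* See Appendix B.2. ∎

## 6 Undecidability Beyond LTL[P]

Exact attention also recognizes regular languages outside LTL[P], such as $(ab)^*$. We show that neither the algorithm nor the precision bound of Section 4 extends to this larger class.

**Theorem 7.** Fix $k\ge4$. From a program enumerating a set $W\subseteq\mathbb N$, one can compute an alphabet and a DFA for a language $\mathbb L_W$ with these properties:

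1. A cascade of depth $k+1$ and magnitude at most 8 recognizes $\mathbb L_W$.
2. If $W$ is finite, a cascade of depth $k$ recognizes $\mathbb L_W$.
3. If a cascade of depth $k$ and magnitude $C$ recognizes $\mathbb L_W$, then $3^i\le2C+1$ for every $i\in W$.

*Proof.* See Appendix C. ∎

A string of $\mathbb L_W$ contains a path through the control graph of a counter machine, followed by alternating blocks. The automaton checks the path and counts the blocks. It never checks the machine's zero tests, so the language is regular.

A transformer can check those tests. A failed test gives it a landmark from which the blocks can be counted one layer sooner. A correct computation also gives a landmark, provided that the transformer has memorized its input. The earlier part of the string can be pumped to hide every other landmark. Saving the layer therefore requires constants as large as the largest input the machine accepts.

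**Corollary 8.** Fix $k\ge4$ and consider exact attention under Assumption 1.

1. Deciding whether the language of a given DFA is recognizable with $k$ layers, or equivalently has C-RASP depth at most $k$, is $\Sigma^0_2$-complete. Hardness holds for languages recognizable with $k+1$ layers over $\mathbb F_3$.
2. For every computable $\varphi:\mathbb N\to\mathbb N$, there is a DFA whose language is recognizable with $k+1$ layers over $\mathbb F_3$ and with $k$ layers over some $\mathbb F_p$, but not with $k$ layers and $p\le\varphi(|Q|)$, at any width.

*Proof.* By Propositions 2 and 3, the question is whether some cascade of depth $k$ agrees with the DFA on all strings. This is a $\Sigma^0_2$ statement. By Theorem 7, it holds for $\mathbb L_W$ exactly when $W$ is finite. Finiteness of a computably enumerable set, given its program, is $\Sigma^0_2$-complete (Soare, 1987). This proves (1).

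Suppose (2) fails for $\varphi$. Given a Turing machine, let $W$ contain its running time on the empty input if it halts, and be empty otherwise. Then $W$ is finite, so $k$ layers suffice for $\mathbb L_W$ with some $p\le\varphi(|Q|)$. Proposition 2 and Theorem 7 give $3^i\le2^{4\varphi(|Q|)+2}+1$ for $i\in W$. This computable bound on the running time would decide the halting problem. ∎

## A Transformers

This appendix proves the two translations of Section 3.

*Proof of Proposition 2.* We use induction on the layers. Suppose that after $j-1$ layers, the vector at each position $m\ge1$ is determined by its symbol and $\sigma_{j-1}(w_{<m})$. The vector at BOS is a constant. For any integer-valued function of these vectors, its sum over earlier positions is then a counter of level $j$, with BOS supplying the initial value.

*Rounded attention.* The map $s\mapsto\mathrm{rd}(s+x)$ is monotone, so its iterates become constant within $|\mathbb F|$ steps. Hence $\bigoplus$ depends only on the multiplicities of its terms, capped at $|\mathbb F|$. Each head output is thus determined by the current vector and by the number of earlier occurrences of each possible vector, capped at $|\mathbb F|$. We introduce one counter for each vector and each threshold up to this cap.

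*Exact attention.* For each head, possible query and breakpoint $b$, introduce the sums $-\sum_m\omega_{n,m}$ and $\pm\sum_m\omega_{n,m}(v_m-b)$, scaled to integers. The first detects a zero denominator. The others compare the quotient with $b$. Together their signs determine the output. Over $\mathbb F_p$, the breakpoints lie in $\mathbb F_p$, and scaling by $2^{2p}$ gives integer terms of absolute value at most $2^{4p+1}$. ∎

*Proof of Proposition 3.* After $j-1$ layers, position $n$ stores its symbol and $\sigma_{j-1}(w_{<n})$ as bits. Layer $j$ has one head for each counter $f$ of level $j$.

(1) All scores are $0$. The value is $f(\varepsilon)$ at BOS and the increment of $f$ at each letter. The output is $\mathrm{rd}(f(w_{<n})/n)$. Since we round down, it is nonnegative exactly when $f(w_{<n})\ge0$.

(2) We count against BOS, as in Weiss et al. (2021). Let $f(\varepsilon)=-\tau$. The score is $0$ at BOS and at letters with increment $1$. Elsewhere it is $-2^p$, which gives weight $0$. The value is $1$ at BOS and $0$ elsewhere.

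If $c$ earlier letters have increment $1$, the output is $\mathrm{rd}(1/Z)$. Here $Z=1+c$ for exact attention and $Z=\min(1+c,2^p)$ for rounded attention. If $c\ge\tau$, the output is at most $1/(\tau+1)$. If $c<\tau$, it exceeds $1/\tau-2^{-p}\ge1/(\tau+1)$. So the output determines the sign of $f$. ∎

## B The Depth of LTL[P] Languages

### B.1 From ladders to lower bounds

Fix a cascade of depth $k$ with $s$ counters and magnitude $C$. Let $A$ be a finite set of nonempty strings. We call $w$ **$(j,A,B)$-frozen** if $\sigma_j(wy)=\sigma_j(w)$ for all $y\in A^*$ with at most $B$ letters. Every string is $(0,A,B)$-frozen.

**Lemma B.1.** If $w$ is $(k-1,\{a,b\},1)$-frozen for letters $a,b$, then every counter agrees on $wabz$ and $wbaz$, for every $z$.

*Proof.* The strings $w$, $wa$ and $wb$ have the same $\sigma_{k-1}$. Each counter therefore receives the same two increments in either order. Equal counter values then remain equal along $z$. ∎

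**Lemma B.2.** Let $R\in\mathbb N$ and $E(R)=s(2R+1)+1$. Given at most $s$ nonconstant affine maps $\mathbb Z^\ell\to\mathbb Z$, some point of $\{1,\dots,E(R)\}^\ell$ makes all of them exceed $R$ in absolute value.

*Proof.* Each map is injective in some coordinate when the others are fixed. It therefore lies in $[-R,R]$ on at most a $(2R+1)/E(R)$ fraction of the points. These fractions sum to less than 1. ∎

The bound $E(R)$ does not depend on the maps. This lets us bound the length of a later part of a string before choosing the earlier part.

**Lemma B.3.** Let $A'=\{a_1,\dots,a_\ell\}\subseteq A$ consist of letters, let $z_0,\dots,z_\ell\in A^*$, and put $z(e)=z_0a_1^{e_1}z_1\cdots a_\ell^{e_\ell}z_\ell$. For every $B$ there is a $B'$ with the following property. If $w$ is $(j-1,A,B')$-frozen, then $wz(e)$ is $(j,A',B)$-frozen for some positive exponents $e$.

*Proof.* Put $L=\sum_i|z_i|$, $R=C(L+B)$ and $B'=L+\ell E(R)+B$. Consider exponents at most $E(R)$. For a counter $f$ of level $j$, let $\lambda_f(a)=\Delta_f(a,\sigma_{j-1}(w))$. Since $w$ is frozen, each pumped letter $a_i$ contributes $\lambda_f(a_i)$. Thus $f(wz(e))$ is within $CL$ of

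$$f(w)+\sum_ie_i\lambda_f(a_i).$$

Apply Lemma B.2 to those of these maps that are nonconstant. The corresponding counters satisfy $|f(wz(e))|>CB$, so they keep their signs for $B$ more letters.

On any $B$ further letters from $A'$, the signs of the lower levels stay fixed by the choice of $B'$. The remaining counters of level $j$ have $\lambda_f=0$ on $A'$, so they do not change. ∎

**Lemma B.4.** If a DFA has a ladder of length $k-1$, no cascade of depth $k$ recognizes its language.

*Proof.* In each $x_j$, insert a power of each letter of $A_j$ at a state where that letter loops. For all exponents, the resulting string leads from $q_{j-1}$ to $q_j$. It has the form required by Lemma B.3, with $A=A_{j-1}$ and $A'=A_j$.

Set $B_{k-1}=1$, and obtain $B_{k-2},\dots,B_0$ in turn from that lemma. Start with any string reaching $q_0$, and choose the exponents rung by rung. This gives a $(k-1,A_{k-1},1)$-frozen string $w$ that reaches $q_{k-1}$. By condition 3, the DFA distinguishes $wabz$ from $wbaz$ for some $z$. By Lemma B.1, the cascade does not. ∎

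### B.2 From automata without ladders to cascades

Fix a PODFA and put $t=|Q|$. Let $T_0(w)$ be the empty tuple. Let $T_j(w)$ consist of $T_{j-1}(w)$ and, for each letter $a$ and each possible value $\theta$ of $T_{j-1}$, the entry

$$\min\big(t,\ |\{n: w_n=a,\ T_{j-1}(w_{<n})=\theta\}|\big).$$

We use three immediate facts.

- $T_j$ has finitely many values and is computed by a $t$-threshold cascade of depth $j$.
- $T_j(wa)$ is determined by $T_j(w)$ and $a$.
- Entries never decrease, so $T_j$ never returns to a value it has left.

**Lemma B.5.** Suppose there is no ladder of length $h$. If $T_h(wa)=T_h(wb)=T_h(w)$, then $q_I\cdot wab\approx q_I\cdot wba$.

*Proof.* For $h=0$ this is the definition, so let $h\ge1$. Put $A_j=\{c\in\Sigma:T_j(wc)=T_j(w)\}$. These sets decrease with $j$, and $a,b\in A_h$. Let $w^{(j)}$ be the shortest prefix of $w$ with $T_j(w^{(j)})=T_j(w)$, and write $w^{(j)}=w^{(j-1)}x_j$.

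Every letter after $w^{(j-1)}$ leaves the value $T_{j-1}(w)$ unchanged, so it belongs to $A_{j-1}$.

If $c\in A_j$, the entry for $(c,T_{j-1}(w))$ equals $t$ in $T_j(w)=T_j(w^{(j)})$. All positions counted by this entry come after $w^{(j-1)}$. Hence $c$ occurs at least $t$ times in $x_j$, and one of these occurrences is read along a self-loop.

Extend $x_h$ to the end of $w$. Conditions 1 and 2 of a ladder now hold with $q_0=q_I$ and $q_h=q_I\cdot w$. So condition 3 must fail. ∎

**Lemma B.6.** Suppose there is no ladder of length $k-1$. If $T_k(u)=T_k(v)$, then $q_I\cdot u\approx q_I\cdot v$.

*Proof.* Write $u=u_0a_1u_1\cdots a_ru_r$, where the $a_i$ are the letters that change $T_{k-1}$. Let $\theta_i$ be its value along $u_i$, and let $\Gamma_i$ be the set of letters that leave $\theta_i$ unchanged.

A string leaves $\theta_i$ by the letter $a\notin\Gamma_i$ exactly when its entry for $(a,\theta_i)$ is positive. Starting from $\theta_0$, we obtain $v=v_0a_1v_1\cdots a_rv_r$ with the same values $\theta_i$. The remaining entries show that $u_i,v_i\in\Gamma_i^*$ have the same letter counts, capped at $t$.

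Let $q=q_I\cdot u_0a_1\cdots u_{i-1}a_i$. Lemma B.5 gives $q\cdot yab\approx q\cdot yba$ for all $y\in\Gamma_i^*$ and $a,b\in\Gamma_i$. So the class of $q\cdot y$ is unchanged by permuting $y$. Since $a^t$ and $a^{t+1}$ act identically, this class depends only on the capped letter counts. Therefore $q\cdot u_i\approx q\cdot v_i$. Induction on $i$ finishes the proof, because $\approx$ is preserved by reading letters. ∎

*Proof of Theorem 4.* Under (1), Lemma B.6 shows that $T_k$ determines membership in $\mathbb L$. Proposition 3 then gives (2) and (3). Each of these implies (4). Proposition 2 shows that (4) implies (5), and Lemma B.4 shows that (5) implies (1). ∎

*Proof of Corollary 6.* The relation $\approx_+$ is preserved by reading letters, so Lemmas B.5 and B.6 apply to it. The letter $w_n$ and the $\approx_+$-class of $q_I\cdot w_{<n}$ determine the required output at position $n\ge1$. The output at BOS is a constant.

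In Lemma B.4, the distinguishing suffix $z$ is now nonempty. By Lemma B.1 and Proposition 2, the last positions of $wabz$ and $wbaz$ carry the same vector, although they require different outputs. ∎

### B.3 Complexity

*Proof of Theorem 5.* The relation $\approx$ is computable in polynomial time. A search for ladders need only record the rung index, the current state, the permitted alphabet and the loop letters seen on the current rung. This gives the stated running time.

For ladders of length at most 1, it suffices to enumerate two letters, their loop states and the end state, and to test reachability. For general length, deleting self-loop steps from the strings $x_j$ gives a certificate of polynomial size. So the absence of a ladder is in coNP.

For hardness, put $h=k-1\ge2$ and take a CNF formula with at least one clause and no empty clause. The alphabet consists of the literals and $0,1,a,b$. We build the following PODFA.

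- Each literal has a state with a self-loop on that literal. The letters $0,1$ lead from the initial state to the two states of the first variable, and from either state of a variable to the two states of the next. From the states of the last variable, $0$ leads to $D_0$.
- For $0\le j\le h$, the state $D_j$ loops on $b$ if $j$ is even and on $a$ if $j$ is odd. For $j\ne1$, the other letter of $\{a,b\}$ leads to $D_{j+1}$.
- A chain leads from $D_1$ to $D_2$, with one step per clause. Each step can be taken on any literal of its clause.
- Only $D_{h+1}$ accepts. All unspecified transitions lead to a rejecting sink.

Given a satisfying assignment, let the first rung pass through the states of the true literals and end at $D_1$. Let $A_1$ consist of those literals and $a,b$. For $j\ge2$, let rung $j$ lead from $D_{j-1}$ to $D_j$, with $A_j=\{a,b\}$. The second rung uses a true literal from each clause. From $D_h$, exactly one of $ab$ and $ba$ is accepted. This is a ladder of length $h$.

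Conversely, take a ladder of length $h$. It avoids the sink, and the two distinct letters in condition 3 have loops on every rung. Suppose one of them is a literal. Its state lies on rungs 1 and 2, so it equals $q_1$. But no other letter has a loop both at or before that state and at or after it, outside the sink. Hence the two letters are $a$ and $b$.

Each of the $h$ rungs therefore visits at least two of $D_0,\dots,D_h$. This forces rung $j$ to visit $D_{j-1}$ and $D_j$. Rung 2 thus reads a literal of $A_1$ from every clause. These literals are consistent, because rung 1 visits at most one state per variable. ∎

## C Undecidability Beyond LTL[P]

### C.1 Counter graphs

We use finite directed graphs with a source, which has no incoming edges, and a target, which has no outgoing edges. Each edge $e$ has an **effect** $v(e)\in\{-7,\dots,7\}^2$, and effects add along strings. Some edges of effect zero are **1-tests** or **2-tests**.

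A **path** is a string of edges leading from the source to the target. It is **valid** if its total effect is zero and, for $i=1,2$, the prefix before each $i$-test has an effect whose $i$-th coordinate is zero.

**Lemma C.1.** From a program enumerating $W$, one can compute such a graph with these properties:

1. Every path starts with a 1-test followed by a 2-test, and ends with a 2-test.
2. There is an edge $g$ of effect zero, not a test, that occurs exactly once in every path. The prefix before it has effect $(M,0)$ for an odd $M\ge1$, called the **input** of the path. Some edge has effect $(2,0)$.
3. The set of inputs of valid paths is $K=\{3^i:i\in W\}$.

*Proof.* We use register machines and their encoding by prime powers (Minsky, 1967, Chapter 14). Their instructions increment a register, or branch on whether it is zero and decrement it if it is not. One can compute a three-register machine that halts from $(i,0,0)$ exactly when $i\in W$. Indeed, two registers suffice for the input $2^i$, and a third allows converting $i$ to $2^i$. We make the machine diverge unless its last two registers are initially zero, and clear all registers before halting.

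Associate the primes $3,5,7$ with the registers. Let $G(\alpha,\beta)$ be the following sequence on fresh vertices: an edge of effect zero, a self-loop of effect $(-\alpha,1)$, a 1-test, a self-loop of effect $(\beta,-1)$, and a 2-test. Starting at $(y,0)$, both tests can be passed exactly when $y$ is a nonnegative multiple of $\alpha$. The result is then $(\beta y/\alpha,0)$.

For the register with prime $\pi$, an increment is $G(1,\pi)$ and a decrement is $G(\pi,1)$. The zero branch has one alternative for each $1\le\rho<\pi$. It consists of an edge $(-\rho,0)$, then $G(\pi,\pi)$, then an edge $(\rho,0)$. For $y\ge1$, this branch can be passed exactly when $\pi\nmid y$, and it preserves $y$.

The graph starts with a 1-test, a 2-test, an edge $(1,0)$, a self-loop $(2,0)$ and $g$, which leads to the first instruction. The halting instruction leads to the target through an edge $(-1,0)$, a 1-test and a 2-test.

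A valid path simulates the machine on the exponents of $3,5,7$ in $M$ and must reach the halting instruction with $y=1$. Other prime factors of $M$ are preserved, so there can be none. This gives (3). ∎

### C.2 The language

The alphabet consists of the edges, four **moves** with effects $(\pm1,0)$ and $(0,\pm1)$, and three letters $c,d,\diamond$ of effect zero. A string is **well formed** if it has the form

$$x\ \diamond\ u\ c^{\,e}\ r\ y,$$

where $e\ge1$, $r$ is a path that need not be valid, $y\in d\{c,d\}^*$, and $x$ and $u$ satisfy the following conditions.

The string $x$ contains no $\diamond$ and has effect zero. All its prefixes have effects in $[-7,7]^2$. The string $u$ contains neither $\diamond$ nor $c$, and within $u$:

- (U1) no $d$ occurs anywhere after a letter of nonzero effect;
- (U2) no 1-test occurs anywhere after a letter whose effect has a nonzero first coordinate;
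- (U3) no $g$ occurs anywhere after a letter whose effect has an odd first coordinate;
- (U4) no letter whose effect has a nonzero second coordinate occurs between two 2-tests.

Let $\mathbb L_W$ consist of the well-formed strings whose **tail** $y$ has at least $k-1$ maximal blocks of equal letters. This is a concatenation of effectively regular languages, so a DFA for it can be computed.

### C.3 Upper bounds

Let $X=(X_1,X_2)$ be the total effect of the earlier positions. Comparisons of $X_1$ or $X_2$ with constants have depth 1. Define

$$\alpha=\mathbf P\diamond,\qquad \beta_0=\mathbf P(\alpha\wedge c),\qquad \beta_1=\mathbf P(\beta_0\wedge d).$$

These have depths 1, 2 and 3.

**Lemma C.2.** A formula of depth 4 defines the well-formed strings. Its cascade has magnitude at most 8.

*Proof.* For a vertex $z$, let $\mathrm{at}_z$ be the depth-3 comparison

$$[z\text{ is the source}]+\#(\beta_0\wedge\text{edge entering }z)-\#(\beta_0\wedge\text{edge leaving }z)\ge1 .$$

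We require $\beta_1$ at the end of the string. We also require $\neg\mathbf P\psi$ for each of the following formulas $\psi$, all of depth at most 3.

1. $\diamond\wedge(\alpha\vee X\ne0)$, and $\neg\alpha\wedge X\notin[-7,7]^2$.
2. $d\wedge\neg\beta_0\wedge\mathbf P(\alpha\wedge\text{nonzero effect})$, and its analogues for (U2) and (U3).
3. $\text{2-test}\wedge\neg\beta_0\wedge\mathbf P\big(\text{nonzero second coordinate}\wedge\mathbf P(\alpha\wedge\text{2-test})\big)$.
4. $\beta_0\wedge\text{move}$, and $\beta_0\wedge\text{edge leaving }z\wedge\neg\mathrm{at}_z$ for each $z$.
5. $\beta_0\wedge d\wedge\neg\mathrm{at}_{\mathrm{target}}$, and $\beta_0\wedge c\wedge\neg\mathrm{at}_{\mathrm{source}}\wedge\neg\beta_1$.

The requirement $\beta_1$ ensures that $\diamond,c,d$ occur in this order. Item 1 makes $\diamond$ unique and checks $x$. Items 2 and 3 check the string $u$ between $\diamond$ and the next $c$.

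By item 4 and induction, the edges after this $c$ form a walk from the source, and $\mathrm{at}_z$ holds exactly at its current endpoint. Item 5 allows $d$ only after the walk has reached the target. It allows $c$ only before the first edge or after a $d$. So the rest of the string has the form $c^ery$. Conversely, every well-formed string meets all the requirements. All initial values and increments have absolute value at most 8. ∎

*Proof of Theorem 7(1).* For $j\ge2$, let $\beta_j=\mathbf P(\beta_{j-1}\wedge a_j)$, where $a_j=c$ for even $j$ and $a_j=d$ for odd $j$. At the end of a well-formed string, $\beta_j$ says that the tail has at least $j$ blocks. It has depth $j+2$. The conjunction of $\beta_{k-1}$ with the formula of Lemma C.2 defines $\mathbb L_W$. ∎

*Proof of Theorem 7(2).* If $W$ is finite, so is $K$, and the following is a formula of depth 2:

$$
\begin{aligned}
\gamma={}&\mathbf P(\alpha\wedge d\wedge X\ne0)\ \vee\ \mathbf P(\alpha\wedge\text{1-test}\wedge X_1\ne0)\ \vee\ \mathbf P(\alpha\wedge g\wedge X_1\in K)\\
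&\vee\ \big(\mathbf P(\alpha\wedge\text{2-test}\wedge X_2=0)\wedge\mathbf P(\alpha\wedge\text{2-test}\wedge X_2\ne0)\big).
\end{aligned}
$$

Consider a well-formed string. The formula $\gamma$ is false throughout $x\diamond uc^e$. Indeed, $\alpha$ is false in $x$, and $X=0$ at the start of $u$. Since $K$ contains only odd numbers, (U1)–(U4) then exclude the four disjuncts in turn.

We claim that $\gamma$ holds at every position after the first letter of $y$. Suppose it fails at such a position. The first letter of $y$ is $d$, so $X=0$ at the end of $r$. The last letter of $r$ is then a 2-test with $X_2=0$. Hence all 2-tests in $r$ have $X_2=0$. All 1-tests in $r$ have $X_1=0$ as well. The first two letters of $r$ now show that it starts at $X=0$. Thus $r$ is valid, and its letter $g$ has $X_1\in K$. This makes $\gamma$ true, a contradiction.

It follows that $c\wedge\gamma$ holds exactly at the letters $c$ of the tail. On well-formed strings, we may therefore replace $\beta_2$ by $\mathbf P(c\wedge\gamma)$. This lowers its depth from 4 to 3, and the depth of $\beta_{k-1}$ to $k$. ∎

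### C.4 The lower bound

Fix a cascade of depth $k$ and magnitude $C$. Suppose that $r$ is a valid path with input $M>2C+1$. We first show that the two lowest levels can be made to ignore $r$.

**Lemma C.3.** For every $B$, there is a $(2,\{c,d,r\},B)$-frozen string $x\diamond uc^e$, with $x$, $u$ and $e$ as in Appendix C.2.

*Proof.* **The shape of $u$.** Let $r^\circ$ be $r$ with its tests and $g$ deleted. We form $uc^e$ from the following pieces, in order. Each piece has effect zero, and each star stands for its own positive exponent.

1. $d^*$.
2. For each occurrence of a 1-test $z$ in $r$, at a point $(0,b)$: vertical moves to $(0,b)$, then $z^*$, then vertical moves back.
3. $(M-1)/2$ letters of effect $(2,0)$, then $g^*$, then horizontal moves back.
4. For each occurrence of a 2-test $z$ in $r$, at a point $(b,0)$: horizontal moves to $(b,0)$, then $z^*$, then horizontal moves back.
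5. $(r^\circ)^*$.
6. $c^*$.

Conditions (U1)–(U4) hold for all exponents. Let $B_1$ be $B$ plus the length of this string when every exponent equals $E(CB)$.

**Level 1.** For each letter $a\ne\diamond$, let $\bar a$ be a shortest string of moves with effect $-v(a)$. Let $x$ be the concatenation of the strings $(a\bar a)^{e_a}$. It meets the conditions on $x$ for all exponents.

The increments of a counter $f$ of level 1 depend only on the letter, so $f(x)$ is affine in the exponents. By Lemma B.2, choose them so that $|f(x)|>C(B_1+1)$ whenever this map is nonconstant. Those counters keep their signs through $\diamond$ and $B_1$ further letters.

For every other counter of level 1, the increments along each $a\bar a$ sum to zero. Opposite moves thus have opposite increments. It follows that there is a $\mu_f\in\mathbb Z^2$ with $\Delta_f(a)=\mu_f\cdot v(a)$ for all $a\ne\diamond$. For every $y$ without $\diamond$, we obtain

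$$f(x\diamond y)=f(\varepsilon)+\Delta_f(\diamond)+\mu_f\cdot v(y).$$

Hence $\sigma_1(x\diamond y)=S(v(y))$ for such $y$ with $|y|\le B_1$, where $S$ is the function on $\mathbb Z^2$ given by the fixed signs and these formulas. Since $|f(\varepsilon)+\Delta_f(\diamond)|\le2C<M-1$, we have

$$S(M,0)=S(M-1,0).\tag{$*$}$$

**Level 2.** For $B_1$ letters after $\diamond$, the increment of a counter $f$ of level 2 depends only on the letter and the current point $X$. Each starred string in pieces 1–6 returns to the point where it starts. So $f(x\diamond uc^e)$ is affine in the exponents of these pieces, as long as they are at most $E(CB)$. Each coefficient is the total increment along one copy of a starred string.

By Lemma B.2, choose the exponents so that every nonconstant such map exceeds $CB$ in absolute value. Those counters keep their signs for $B$ further letters.

For every other counter of level 2, all the coefficients vanish. In particular, $c$ and $d$ have increment zero at the origin. The increment along $r$, read from the origin, has three parts:

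- the increment along $r^\circ$, which is zero by piece 5;
- the increments of the tests at their points, which are zero by pieces 2 and 4;
- the increment of $g$ at $(M,0)$, which is zero by $(*)$ and piece 3.

Finally, $uc^e$ ends at the origin, and each of $c,d,r$ has effect zero. So appending a string in $\{c,d,r\}^*$ with at most $B$ letters leaves $\sigma_2$ unchanged. ∎

*Proof of Theorem 7(3).* Suppose that $3^i>2C+1$ for some $i\in W$. By Lemma C.1, a path $r$ as above exists. We combine Lemma C.3 with repeated uses of Lemma B.3. As in Lemma B.4, the length bounds are chosen backward and the exponents forward.

For level 3, take $A=\{c,d,r\}$, $A'=\{c,d\}$ and $z(e)=c^{e_1}\,r\,d^{e_2}$. This produces a well-formed string whose tail has one block.

For each level $j=4,\dots,k-1$, take $A=A'=\{c,d\}$. Use $z(e)=d^{e_1}c^{e_2}$ for even $j$ and $z(e)=c^{e_1}d^{e_2}$ for odd $j$. Each step extends the last block of the tail and adds one more.

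We obtain a well-formed, $(k-1,\{c,d\},1)$-frozen string $w$ whose tail has $k-3$ blocks. Let $a$ be its last letter and $b$ the other letter of $\{c,d\}$. The tail of $wab$ has $k-2$ blocks, and that of $wba$ has $k-1$. Thus $wab\notin\mathbb L_W$ and $wba\in\mathbb L_W$. By Lemma B.1, the cascade gives both strings the same answer, so it does not recognize $\mathbb L_W$. ∎

## D Related Work

**Depth hierarchies.** The closest work is Yang et al. (2025), who prove that the C-RASP depth hierarchy is strict. The strategy of making one level of comparisons constant at a time, until only commutative information remains, comes from their proof. Theorem 4 gives matching upper and lower bounds for every LTL[P] language, including their alternating-block languages.

**Algebraic characterizations.** Almeida (1991) gives identities for iterated semidirect products of semilattices, which correspond to counting with threshold one. The nested alphabets and final transposition in a ladder are modeled on those identities. The self-loop condition is what handles all thresholds, and unbounded counts, at once. Theorem 5 parallels the coNP-completeness of $k$-piecewise testability for $k\ge4$, due to Klíma, Kunc and Polák; see Masopust and Thomazo (2015).

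**Decidability.** Nesting depth is computable for some temporal logics, such as the until hierarchy (Thérien and Wilke, 2001). Classes of regular languages with undecidable membership have been constructed for that purpose (Albert et al., 1992). Corollary 8 finds this behavior in a hierarchy introduced to describe transformers. Yang et al. (2026a) prove that C-RASP has no computable length generalization bound, already at depth two. Their result concerns arbitrary programs, whose languages need not be regular. Yang et al. (2026b) decide C-RASP membership for regular languages with no restriction on depth.

**Arithmetic.** Rounded sums that depend only on capped multiplicities also appear in Ahvonen et al. (2026). Nowak et al. (2026) show that left-to-right floating-point accumulation instead yields the star-free languages, given arbitrary position-wise maps.

## E Limitations

The constructions use BOS, several heads and arbitrary position-wise maps, and we do not optimize width. The lower bounds also hold with one head or without BOS, since Proposition 2 does. They do not cover positional encodings, left-to-right rounded accumulation or unrounded activations.

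The alphabets in the two hardness reductions grow with the instance. For general regular languages, we leave the decidability of C-RASP depths 2 and 3 open. All results concern exact behavior at every length, and we make no claim about what training finds.
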